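# How Well Can ByMI Be Centered? Limits of Byzantine Machine Identification under I.I.D. Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

The ByMI procedure of Qian et al. (2024) identifies Byzantine machines by comparing two half-sample gradient means with a robust center. Its false discovery rate (FDR) bounds do not approach the nominal level when standard robust centers are used and a fixed fraction $\varrho$ of the $m$ machines is corrupted. We study how far this can be improved when every machine, poisoned or not, faithfully reports means of $n$ i.i.d. samples satisfying an $L_q$–$L_2$ condition.

For $0<\varrho<1/2$, every center computed from a fixed number of block means per machine has worst-case standardized error at least
$$(1-o(1))\arcsin\Big(\frac{\varrho}{1-\varrho}\Big)\sqrt{\frac{\pi}{2n\log m}}.$$
If $m=o(n^{\min(1,q-2)/2})$, two means per machine attain this bound for scalar gradients, including its constant. They attain its order in dimension $d\le m^{1-c}$, for any $c>0$.

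Under the same growth conditions, ByMI with our center has asymptotic FDR at most $\alpha$ for scalar or fixed rank-one scores. For general scores the bound is a constant multiple of $\alpha$. With the median as center, the FDR can tend to one.

## 1. Introduction

A distributed learning system may need to identify its corrupted workers while rarely accusing a normal one. Qian et al. (2024) formulate this as a multiple testing problem. In their procedure, ByMI, each worker sends two half-sample gradient means. The master subtracts a robust center, takes an inner product, and uses the negative scores to calibrate the positive ones.

The accuracy $\delta_\mu$ of the center governs the guarantees. The remainder in their Theorem 3.6 contains $\sqrt n\,\delta_\mu$, and their Theorem 3.4 multiplies this quantity by a further power of $n$. Neither remainder vanishes at a fixed contamination level for the rates they quote, although their experiments use levels up to $0.45$. We ask how small $\delta_\mu$ can be, and whether FDR control is possible in this regime.

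### 1.1. Motivation & Related Works

**Byzantine lower bounds.** Arbitrary corrupted messages force an error of order $\varrho/\sqrt n$ (Yin et al., 2018; Qiao & Valiant, 2018), by the two-point argument for Huber contamination (Chen et al., 2018). ByMI and its decentralized extension (Zhang et al., 2026) instead model a Byzantine machine as one whose samples come from a different distribution.

If only one mean is sent, this restriction does not help, since a machine with constant samples can produce any message. If two means are sent, they are independent replicates, and the classical construction is no longer available.

**Estimating a null distribution.** Fourier methods go back to Jin & Cai (2007) and Cai & Jin (2010). The closest result is by Kotekal & Gao (2024). For $m$ Gaussian observations with a *common* variance and a fixed fraction of shifted means, they prove that the minimax location error has order $(\log m)^{-1/2}$. Diakonikolas et al. (2025, 2026) treat multivariate and other mean-shift models. A similar logarithmic gain occurs for binomial mixtures (Vinayak et al., 2019).

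We borrow the idea of matching characteristic functions on an interval. In our problem each poisoned machine also chooses its variance, possibly zero, so there is no common noise distribution to deconvolve. We obtain both the rate and the exact scalar constant.

**Testing with an estimated null.** For arbitrary alternatives, Roquain & Verzelen (2022) show that the oracle Benjamini–Hochberg procedure cannot be mimicked once the contamination level is much larger than $(\log m)^{-1/2}$, even with known variance. Carpentier et al. (2021) obtain positive results for one-sided contamination. Our alternatives are two-sided and make up a fixed fraction of the machines.

### 1.2. Our Contributions

All positive results use the i.i.d. model and growth conditions in Assumptions 3.1–3.2.

- We prove the lower bound displayed in the abstract, for any fixed number of block means. The construction uses only Gaussian machines.
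- We give an estimator from two means that attains the bound exactly when $d=1$, and within a factor two in every fixed dimension.
- We show that ByMI with this center asymptotically controls the FDR at its nominal level for every $\varrho<1/2$, provided the score uses one fixed direction. General scores incur at most an explicit constant factor.
- We give examples showing that this conclusion fails for the median, and fails for every center if Byzantine messages are unrestricted.

## 2. The Model and the Centering Procedure

### 2.1. Problem Formulation

Worker $j\in[m]$ holds $n$ sample gradients in $\mathbb R^d$, drawn from a law $Q_j$ with mean $\mu_j$ and covariance $\Sigma_j$. The normal workers form a set $\mathcal G$ with $|\mathcal G|\ge(1-\varrho)m$. They share an unknown law with mean $\mu^*$ and covariance $\Sigma\succ0$. The master has $n$ further samples from this law. The bound $\varrho\in(0,1/2)$ is fixed and known. We write $\|x\|_\Sigma=\|\Sigma^{-1/2}x\|$ and assume that all block sizes are integers.

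Let $\bar z_{1j},\bar z_{2j}$ be the half-sample means, and let $\mathcal D_1$ denote all first halves. Given a center $\hat\mu$ and a symmetric matrix $\Omega$, both determined by $\mathcal D_1$, ByMI computes
$$W_j=(\bar z_{1j}-\hat\mu)^\top\Omega(\bar z_{2j}-\hat\mu),\qquad N_\pm(t)=\#\{j:\pm W_j>t\}.$$
For a level $\alpha\in(0,1)$, it returns
$$\widehat{\mathcal B}=\{j:W_j>L\},\qquad L=\min\{t\ge0:1+N_-(t)\le\alpha N_+(t)\},\tag{1}$$
where $\min\emptyset=\infty$. This is the usual rule with thresholds among the nonzero $|W_j|$, written with strict inequalities. Its false discovery proportion is $\mathrm{FDP}=|\widehat{\mathcal B}\cap\mathcal G|/(|\widehat{\mathcal B}|\vee1)$, and $\mathrm{FDR}=\mathbb E\,\mathrm{FDP}$.

### 2.2. The Paired Center

Let $\Pi$ be a probability measure on $\mathbb R\times[0,\infty)$. Draw $(\theta,v)\sim\Pi$, and then draw $X_1,X_2$ independently from $N(\theta,2v)$. Denote their joint distribution function by $F_\Pi$. A *majority atom* of $\Pi$ is a point of mass at least $1-\varrho$.

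The following minimum-distance estimator uses two disjoint blocks of size $n_0/2$ on each worker. Put $\varepsilon=\sqrt{(d/m)\log(m/d)}$.

**Step 1.** For a unit vector $u$, project both block means onto $u$ and multiply by $\sqrt{n_0}$. Let $\widehat F_u$ be the empirical distribution function of the resulting $m$ pairs.

**Step 2.** Call $t$ *plausible for $u$* if $\|\widehat F_u-F_\Pi\|_\infty\le\varepsilon$ for some $\Pi$ with a majority atom of the form $(\sqrt{n_0}\,t,v)$.

**Step 3.** If $d=1$, return the midpoint of the infimum and supremum of the values plausible for $u=1$. If $d>1$, return a measurably chosen $\hat\mu$ such that $u^\top\hat\mu$ is plausible for every $u$. Return zero if the choice is impossible.

For estimation we use the two halves, so $n_0=n$. Inside ByMI we use the two quarters of the first half, so $n_0=n/2$. The center is then determined by $\mathcal D_1$, at the cost of one extra vector per worker.

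## 3. Statistical Limits and Guarantees

**Assumption 3.1** (I.i.d. poisoning). All samples are independent, and those on worker $j$ have law $Q_j$. Workers report their true block means. For fixed $q>2$ and $\gamma\ge\|N(0,1)\|_{L_q}$, every $j$ and $u$ satisfy
$$\|u^\top(z-\mu_j)\|_{L_q(Q_j)}\le\gamma\,(u^\top\Sigma_ju)^{1/2}.$$

Let $\mathcal P$ be this class of models. The moment condition is Assumption 3.2 of Qian et al. (2024), with each machine centered at its own mean. The poisoned means and covariances are unrestricted.

**Assumption 3.2** (Growth). With $\kappa=\min(1,q-2)$, we have $m\to\infty$, $m=o(n^{\kappa/2})$ and $d=O(m^{1-\zeta})$ for a fixed $\zeta\in(0,1]$.

The relation between $m$ and $n$ is also needed for the stated failure probabilities in Theorems 3.4 and 3.6 of that paper to vanish. Define
$$a_\varrho=\arcsin\frac{\varrho}{1-\varrho},\qquad r_{m,n}=a_\varrho\sqrt{\frac{\pi}{2n\log m}}.$$

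**Theorem 3.3** (Lower bound). *Fix $K\ge2$ and $\eta\in(0,1)$. Let $\hat\mu$ be any estimator based on the master's data and the means of $K$ equal blocks partitioning each worker's data. For any sequences $n$ and $d$,*
$$\liminf_{m\to\infty}\ \sup_{\mathcal P}\ \mathbb P\big(\|\hat\mu-\mu^*\|_\Sigma\ge(1-\eta)r_{m,n}\big)\ge\tfrac12.$$

In particular, under Assumption 3.2, no such estimator makes the remainder in Theorem 3.4 of Qian et al. vanish uniformly at fixed $\varrho$.

**Theorem 3.4** (Attainment). *Under Assumptions 3.1–3.2, the paired center with $n_0=n$ satisfies, for every $\eta>0$,*
$$\sup_{\mathcal P}\mathbb P\big(\|\hat\mu-\mu^*\|_\Sigma>(2\zeta^{-1/2}+\eta)r_{m,n}\big)\to0.$$
*If $d=1$, the factor $2\zeta^{-1/2}$ can be replaced by $1$.*

For scalar gradients, two means therefore remove the $\varrho/\sqrt n$ floor, and no larger fixed number of block means improves the leading constant. The arcsine comes from the adversary's choice of means. The factor $\sqrt{\pi/2}$ comes from its choice of variances.

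This accuracy does not by itself imply FDR control. A standardized shift $b$ changes a Gaussian tail at height $z$ by a factor of about $e^{bz}$, and $z$ may be as large as $\sqrt{2\log m}$. By Theorem 3.3, $b\sqrt{\log m}$ cannot be made uniformly small. The proof of Lemma B.4 in Qian et al. treats this factor as $1+O(b)$, so we do not rely on their Theorem 3.6.

**Theorem 3.5** (FDR control). *Suppose Assumptions 3.1–3.2 hold and ByMI uses the paired center with $n_0=n/2$.*

*(i) For any symmetric $\Omega$ determined by $\mathcal D_1$,*
$$\limsup_{m\to\infty}\sup_{\mathcal P}\mathrm{FDR}\le\alpha\exp\big(4a_\varrho\sqrt{\pi/\zeta}\big).$$

*(ii) If $\Omega=uu^\top$ for a nonrandom unit vector $u$, which includes the scalar case, then*
$$\limsup_{m\to\infty}\sup_{\mathcal P}\mathrm{FDR}\le\alpha.$$

The factor in (i) is known, so the nominal level can be divided by it. It is about $2.2$ for fixed $d$ and $\varrho=0.1$.

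Part (ii) rests on a dichotomy. Either the center has error $o((n\log m)^{-1/2})$, or poisoned machines greatly outnumber normal ones at the thresholds where the error matters.

## 4. Two Counterexamples

Both the choice of center and the restriction on the adversary matter.

**Proposition 4.1.** *Let $d=1$, $\Omega=1$, and let the normal data be Gaussian. Fix $\varrho\in(0,1/2)$ and $\alpha\in(0,1)$, and let $m\to\infty$.*

*(i) If the center is the median of the first-half means, there are models in $\mathcal P$ with $\mathrm{FDR}\to1$.*

*(ii) Suppose Byzantine workers may report arbitrary first-half data and may choose their second mean after seeing the center. For every center computed from the reported first halves and the master's data, the worst-case FDR has limit inferior at least $1/2$.*

Part (i) covers ByMI-GEOM, because the geometric median is the median when $d=1$.

## 5. Concluding Remarks

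Under i.i.d. poisoning and Assumption 3.2, the best centering error from a fixed number of block means has order $(n\log m)^{-1/2}$. Nominal FDR control for a fixed projection remains possible at every contamination level below one half.

Two limitations remain. First, we prove the exact estimation constant only for $d=1$, and the exact FDR level only for fixed rank-one scores. Second, the gains are asymptotic and logarithmic in $m$. We do not give an efficient algorithm for the paired center.

## References

Barber, R. F., Candès, E. J., and Samworth, R. J. Robust inference with knockoffs. *Ann. Statist.*, 2020.

Boas, R. P. *Entire Functions*. Academic Press, 1954.

Cai, T. T. and Jin, J. Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.*, 2010.

Carpentier, A., Delattre, S., Roquain, E., and Verzelen, N. Estimating minimum effect with outlier selection. *Ann. Statist.*, 2021.

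Chen, M., Gao, C., and Ren, Z. Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.*, 2018.

Diakonikolas, I., Iakovidis, G., Kane, D. M., and Pittas, T. Efficient multivariate robust mean estimation under mean-shift contamination. *ICML*, 2025.

Diakonikolas, I., Iakovidis, G., Kane, D. M., and Liu, S. Sample complexity bounds for robust mean estimation with mean-shift contamination. arXiv:2602.22130, 2026.

DLMF. *NIST Digital Library of Mathematical Functions*, §§10.32 and 10.45.

Jin, J. and Cai, T. T. Estimating the null and the proportion of nonnull effects in large-scale multiple comparisons. *JASA*, 2007.

Kotekal, S. and Gao, C. Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350, 2024.

Marcinkiewicz, J. Sur les fonctions indépendantes III. *Fund. Math.*, 1938.

Qian, C., Wang, M., Ren, H., and Zou, C. ByMI: Byzantine machine identification with false discovery rate control. *ICML*, 2024.

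Qiao, M. and Valiant, G. Learning discrete distributions from untrusted batches. *ITCS*, 2018.

Roquain, E. and Verzelen, N. False discovery rate control with unknown null distribution: is it possible to mimic the oracle? *Ann. Statist.*, 2022.

Vinayak, R. K., Kong, W., Valiant, G., and Kakade, S. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.

Yin, D., Chen, Y., Ramchandran, K., and Bartlett, P. Byzantine-robust distributed learning: towards optimal statistical rates. *ICML*, 2018.

Zhang, S., Qian, C., Liu, X., and Zou, C. Toward exact convergence in Byzantine-robust decentralized learning: a statistical identification approach. arXiv:2604.10013, 2026.

Zhang, X. and Chen, J. Covariate adaptive false discovery rate control with applications to omics-wide multiple testing. *JASA*, 2022.

## A. Notation and Useful Lemmas

The norm of a signed measure is its total variation norm, and $\bar\Phi=1-\Phi$. We use two standard facts.

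- **Berry–Esseen.** Under Assumption 3.1, a standardized mean of a fixed fraction of one machine's projected samples is within $O(n^{-\kappa/2})$ of $N(0,1)$ in Kolmogorov distance. This is $o(1/m)$ under Assumption 3.2. A projection with zero variance is exactly a degenerate Gaussian.
- **The VC bound.** For $m$ independent observations, not necessarily identically distributed, the expected uniform deviation of empirical frequencies from their means over a class of VC dimension $V$ is $O(\sqrt{V/m})$.

The first lemma is a classical interpolation formula for band-limited functions; see Boas (1954).

**Lemma A.1.** *For $0<a<\pi/2$, there is an odd signed measure $N_0$ with $\|N_0\|=2\sin a$ such that the Fourier transform of $A_0=\delta_a-\delta_{-a}-N_0$ vanishes on $[-1,1]$.*

*Proof.* Put $x_k=(k+\frac12)\pi$. Expansion in the orthogonal basis $\{\sin(x_ks)\}_{k\ge0}$ of $L_2[0,1]$ gives
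$$\sin(as)=\sum_{k\ge0}c_k\sin(x_ks),\qquad c_k=(-1)^k\frac{2a\cos a}{x_k^2-a^2}.$$
The series converges uniformly, so the identity holds on $[-1,1]$. At $s=1$ it gives $\sum|c_k|=\sin a$. Take $N_0=\sum c_k(\delta_{x_k}-\delta_{-x_k})$. ∎

The next lemma lets a vanishing mass of small variances imitate variance one at high frequencies.

**Lemma A.2.** *Fix $0<b<1$. There are real signed measures $B_\lambda$ on $(0,b]$ with $\|B_\lambda\|\to0$ as $\lambda\to\infty$ and*
$$\Big|e^{-w}-\int e^{-wv}B_\lambda(dv)\Big|\le e^{-\pi b\lambda/2}\qquad\text{for all }w\ge\lambda.$$

*Proof.* The map $v=b/\cos\phi$ is conformal from $0<\operatorname{Re}\phi<\pi/2$ onto $U=\{\operatorname{Re}v>0\}\setminus(0,b]$. Define $\Psi(v)=b(\tan\phi-\phi)$. Then $\Psi(1)>0$, and $\operatorname{Re}\Psi=-\pi b/2$ on the imaginary axis. On the two sides of the slit, $\Psi$ takes conjugate, purely imaginary values. Also,
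$$v-\Psi(v)=b\{\tan(\pi/4-\phi/2)+\phi\}$$
has nonnegative real part. Hence $E(v)=e^{-wv+\lambda\Psi(v)}$ is bounded by one on $U$ when $w\ge\lambda$.

Apply the residue theorem to $2E(v)/(v^2-1)$ on $U$. Arcs around zero and infinity contribute nothing in the limit. We obtain
$$e^{-w+\lambda\Psi(1)}=\int_0^be^{-wv}f_\lambda(v)\,dv+\mathrm{Rem}.$$
The integral comes from the slit. The function $f_\lambda$ is real, does not depend on $w$, and satisfies $|f_\lambda|\le2/\{\pi(1-b^2)\}$. The imaginary axis contributes
$$|\mathrm{Rem}|\le\frac{e^{-\pi b\lambda/2}}{2\pi}\int_{\mathbb R}\frac{2\,dy}{1+y^2}=e^{-\pi b\lambda/2}.$$
Take $B_\lambda(dv)=e^{-\lambda\Psi(1)}f_\lambda(v)\,dv$. ∎

The matching upper bound uses the modified Bessel function of order $i\tau$,
$$\mathcal K_\tau(x)=\int_0^\infty e^{-x\cosh r}\cos(\tau r)\,dr.\tag{2}$$

**Lemma A.3.** *As $\tau\to\infty$, the function $|\mathcal K_\tau|$ attains its supremum over $(0,\infty)$ at a point $\lambda=(1+o(1))\tau$. At this point, $|\mathcal K_\tau(\lambda)|\ge\tau^{-1/2}e^{-\pi\tau/2}$, and $\mathcal K_\tau(\lambda v)/\mathcal K_\tau(\lambda)\to1$ whenever $v=1+O(1/\tau)$.*

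*Proof.* By DLMF §10.45, $y(r)=\mathcal K_\tau(e^r)$ solves $y''=(e^{2r}-\tau^2)y$ and tends to zero at $+\infty$. At $-\infty$ it differs by $o(1)$ from a sinusoid of amplitude $\{\pi/(\tau\sinh\pi\tau)\}^{1/2}$. This amplitude gives the lower bound on the supremum.

Differentiation shows that $y^2+y'^2/(\tau^2-e^{2r})$ is nondecreasing for $r<\log\tau$. Thus the value of $|y|$ at any critical point in this range dominates all earlier values. For large $\tau$, Sturm comparison gives two zeros, and hence a critical point, in
$$[\log\tau-2\tau^{-1/2},\ \log\tau-\tau^{-1/2}].$$
There is no positive local maximum of $|y|$ beyond $\log\tau$, where $y''$ and $y$ have the same sign. So there is a global maximizer $r_*=\log\tau+O(\tau^{-1/2})$.

Within $O(1/\tau)$ of $r_*$, we have $|y''|=O(\tau^{3/2})|y(r_*)|$. Since $y'(r_*)=0$, Taylor's formula proves the last claim with $\lambda=e^{r_*}$. ∎

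The following uniqueness theorem goes back to Marcinkiewicz (1938).

**Lemma A.4.** *Let $\rho_1,\rho_2$ be finite positive measures on $\mathbb R$ whose Fourier transforms agree near zero. If $\int e^t\rho_1(dt)<\infty$, then $\rho_1=\rho_2$.*

*Proof.* Put $f(z)=\int e^{zt}d\rho_1$. Let $g_+$ and $g_-$ be the corresponding transforms of $\rho_2$ restricted to $t\ge0$ and $t<0$. The function $g_+$ is analytic on $\operatorname{Re}z<0$, and $f-g_-$ is analytic on $0<\operatorname{Re}z<1$. Their continuous boundary values agree on an imaginary interval around zero. By Morera's theorem, $g_+$ continues analytically through every real point below one.

Landau's theorem states that a finite abscissa of convergence of the Laplace transform of a positive measure is a singular point. Hence the integral defining $g_+$ converges for $\operatorname{Re}z<1$, and $g_++g_-=f$ throughout the strip. Letting $\operatorname{Re}z\downarrow0$ shows that the Fourier transforms agree everywhere. ∎

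The last lemma is a tail version of the leave-one-out argument of Barber et al. (2020); see also Zhang & Chen (2022).

**Lemma A.5.** *Suppose the scores are independent and $\mathbb P(W_j>t)\le\Lambda\,\mathbb P(W_j<-t)+\xi$ for all $j\in\mathcal G$ and $t\ge0$. Then rule (1) has $\mathrm{FDR}\le\alpha(\Lambda+m\xi)$.*

*Proof.* Let $L_j$ be the threshold after replacing $W_j$ by $+\infty$, and put $M_j=1+\#\{k\ne j:W_k<-L_j\}$. Both are independent of $W_j$. If $W_j>L$, then $L_j=L$. Therefore
$$\mathrm{FDR}\le\alpha\sum_{j\in\mathcal G}\mathbb E\frac{\mathbf 1(W_j>L_j)}{M_j}
\le\alpha\Lambda\,\mathbb E\sum_{j\in\mathcal G}\frac{\mathbf 1(W_j<-L_j)}{M_j}+\alpha m\xi.$$
Let $L^\circ=\min\{t\ge0:N_-(t)\le\alpha(N_+(t)+1)\}$. If $W_j<-L_j$, the conditions defining $L_j$ and $L^\circ$ coincide for $t<|W_j|$. Thus $L_j=L^\circ$ and $M_j=N_-(L^\circ)$. The last sum is therefore at most one. ∎

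## B. Proof of Theorem 3.3

It suffices to take $d=1$, since we can append independent standard Gaussian coordinates to every sample. Consider a worker with law $N(\theta/\sqrt n,v)$. After scaling and an orthogonal transformation, its block means have law $N(\theta e_1,vI_K)$.

**A nearly invisible signed measure.** Fix $0<a<a_\varrho$ and a small $\iota>0$. Put
$$b=1-\iota,\qquad\lambda=\frac{(1+\iota)\log m}{\pi b},\qquad\omega=\frac{\sqrt{2\lambda}}{1-\iota}.$$
Let $\chi$ be the characteristic function of a smooth symmetric density supported in $[-1,1]$. It is real, even, rapidly decreasing and bounded by one.

Take $A_0$ from Lemma A.1, and let $A$ be the image of $\chi(\iota x)A_0(dx)$ under $x\mapsto x/\omega$. Its Fourier transform $\widehat A$ vanishes on $[-\sqrt{2\lambda},\sqrt{2\lambda}]$. Every moment of $|A|$ is bounded in $m$.

Let $B$ be $\delta_1-B_\lambda$ translated to the right by $\iota$, and put $\Xi=A\otimes B$. Mixing the densities of $N(\theta e_1,vI_K)$ against $\Xi(d\theta,dv)$ gives a signed density $f$. At $s\in\mathbb R^K$, with $w=\|s\|^2/2$, its Fourier transform is
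$$\widehat A(s_1)\,e^{-\iota w}\Big(e^{-w}-\int e^{-wv}B_\lambda(dv)\Big).$$
This vanishes unless $w\ge\lambda$. Lemma A.2 and Fourier inversion give
$$\|f\|_\infty\le Cm^{-(1+\iota)/2}.\tag{3}$$
Set $R=m^{\iota/(4K)}$. The moment bounds for $A$, and the bounded mass and support of $B$, give
$$\int_{\|z\|>R}|f|=o(1/m).\tag{4}$$

**Two populations of machines.** Let $p_\pm=(\pm a/\omega,1+\iota)$. We can write
$$\Xi=\chi(\iota a)(\delta_{p_+}-\delta_{p_-})-N,$$
where $N$ has total mass zero and $\|N\|\le2\sin a+o(1)$. Let $N^+,N^-$ be its positive and negative parts. With $c=(1-\varrho+\iota)/\chi(\iota a)$, define
$$\Pi_\pm=(1-\varrho+\iota)\delta_{p_\pm}+cN^\mp+\Big(\varrho-\iota-\frac{c\|N\|}{2}\Big)\delta_{(0,R^2)}.$$
Because $(1-\varrho)\sin a<\varrho$, the last weight is bounded below by a positive constant when $\iota$ is small and $m$ is large. Thus $\Pi_\pm$ are probability measures, and $\Pi_+-\Pi_-=c\,\Xi$.

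Their message densities $f_\pm$ are at least $C^{-1}R^{-K}$ on $\|z\|\le R$. By (3) and (4),
$$\int(\sqrt{f_+}-\sqrt{f_-})^2\le CR^{2K}m^{-1-\iota}+o(1/m)=o(1/m).$$

**Testing.** Draw the workers' parameters independently from $\Pi_+$ or from $\Pi_-$, and give the master the corresponding parameter $p_\pm$. With probability tending to one, at least $(1-\varrho)m$ workers receive this parameter, so the resulting model belongs to $\mathcal P$.

The Hellinger bound shows that the two joint laws of the workers' messages have total variation distance $o(1)$. The same holds for the master's data, because $a/\omega\to0$. Le Cam's two-point argument gives standardized error at least
$$\frac{a}{\omega\sqrt{n(1+\iota)}}$$
with probability at least $1/2-o(1)$ in some model of $\mathcal P$. This exceeds $(1-\eta)r_{m,n}$ when $a$ is close to $a_\varrho$ and $\iota$ is small. ∎

## C. Stability of the Majority Atom

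Put $\ell=\log(1/\varepsilon)$, and introduce the local coordinates
$$T(\theta,v)=(\sqrt\ell\,\theta,\ \ell(v-1)).$$
Vague convergence means convergence against compactly supported continuous functions on $\mathbb R^2$.

**Proposition C.1.** *Consider sequences with $\varepsilon\to0$ and $\|F_\Pi-F_{\Pi'}\|_\infty\le2\varepsilon$. Suppose $\Pi$ and $\Pi'$ have majority atoms $(0,1)$ and $(\theta',v')$, respectively.*

*(a) We have $v'=1+O(1/\ell)$ and $\limsup\sqrt\ell\,|\theta'|\le\sqrt\pi\,a_\varrho$.*

*(b) Suppose the images of $\Pi$ under $T$ converge vaguely to $\nu$, and $\int e^{c|x|+c'y}\nu(dx,dy)<\infty$ for some $c>0$ and $c'\in\mathbb R$. Then $\sqrt\ell\,\theta'\to0$.*

### C.1. Proof of Proposition C.1

Choose a fixed square to which the majority component of $F_\Pi$ contributes mass strictly greater than $\varrho$. The majority component of $F_{\Pi'}$ must give this square probability bounded away from zero. Hence $\theta'$ and $v'$ are bounded.

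**Step 1: Passing to transforms.** Write $S=(X_1+X_2)/2$ and $D=(X_1-X_2)/2$. Given $(\theta,v)$, these are independent $N(\theta,v)$ and $N(0,v)$ variables. Put $h=\ell^{-2}$ and
$$f=\exp\{isS+itD-h(S^2+D^2)/2\},\qquad w=(s^2+t^2)/2.$$
Integration by parts bounds the difference between its two expectations by
$$2\varepsilon\|\partial_{X_1}\partial_{X_2}f\|_1\le C\varepsilon(1+w)/h.$$
Its conditional expectation is
$$\frac{e^{-h\theta^2/(2(1+hv))}}{1+hv}\ \exp\Big(\frac{is\theta-wv}{1+hv}\Big).$$

Weight $\Pi$ by the first factor, and push it forward by
$$(\theta,v)\mapsto\Big(\frac{\theta}{1+hv},\ \frac{v}{1+hv}+h\Big).$$
Call the result $\widetilde\Pi$. Define $\widetilde\Pi'$ in the same way, and let $\Delta=\widetilde\Pi-\widetilde\Pi'$. Then
$$\Big|\int e^{is\theta-wv}\,d\Delta\Big|\le C\varepsilon\ell^4e^{-hw/2}\qquad\text{whenever }w\ge s^2/2.\tag{5}$$

Both new measures have mass at most one. Each has an atom of mass at least $1-\varrho-o(1)$ within $O(\ell^{-2})$ of the original majority atom. Vague limits under $T$ are unchanged. Indeed, preimages of bounded sets are bounded in local coordinates, and on such sets the displacement tends to zero and the weight tends to one.

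**Step 2: Locating the variance.** A polynomial of degree at most $4k$ that is bounded by one on $[0,1]$ is bounded by $6^{4k}$ on the unit circle, by Bernstein's ellipse bound. Its absolute coefficients therefore sum to at most $(4k+1)6^{4k}$.

Choose odd integers $k$ with $k/\ell\to c_0$, where $0<c_0<1/(4\log6)$. By (5), uniformly over these polynomials $P$,
$$\int e^{is\theta}P(2^{-v})\,d\Delta\to0\tag{6}$$
in each of two cases: $s=0$; or $s^2\le k$ and $P(p)$ is divisible by $p^k$.

Define
$$J_k(x)=\Big(\frac{\sin(k\arcsin x)}{kx}\Big)^2,\qquad J(x)=\Big(\frac{\sin x}{x}\Big)^2.$$
The function $J_k$ is a polynomial of degree $2k-2$. On $[-1,1]$ it satisfies $0\le J_k(x)\le\min\{1,(kx)^{-2}\}$, and $J_k(x/k)\to J(x)$ locally uniformly.

Apply (6) with $s=0$ and $P(p)=J_k(p-\frac12)$. The integral against $\widetilde\Pi$ is at least $1-\varrho-o(1)$. Hence the integrand at the large atom of $\widetilde\Pi'$ is at least $1-2\varrho-o(1)$. The decay of $J_k$ gives $v'=1+O(1/\ell)$.

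**Step 3: The sharp location bound.** Fix $\eta\in(0,1)$ and put $\tau=2(1-\eta)\ell/\pi$. Take $\lambda$ from Lemma A.3 and set $g(v)=\mathcal K_\tau(\lambda v)/\mathcal K_\tau(\lambda)$. Then $|g|\le1$, and $g\to1$ at both large atoms.

Since $v\ge h$ on the support of $\Delta$, we may combine (2) and (5) by Fubini's theorem. For $s^2\le2\lambda$,
$$\Big|\int e^{is\theta}g(v)\,d\Delta\Big|
\le C\tau^{1/2}e^{\pi\tau/2}\varepsilon\ell^4\int_0^\infty e^{-h\lambda\cosh(r)/2}\,dr
=O(\ell^6e^{-\eta\ell}).$$
Let $\tilde\theta'$ be the location of the large atom of $\widetilde\Pi'$. Separating the two atoms from the remaining mass yields
$$(1-\varrho)|1-e^{is\tilde\theta'}|\le2\varrho+o(1)$$
uniformly for $0\le s\le\sqrt{2\lambda}$. Thus $|\sin(s\tilde\theta'/2)|\le\sin a_\varrho+o(1)$ on this whole interval. As $\sin a_\varrho<1$, continuity forces $\sqrt{2\lambda}\,|\tilde\theta'|/2\le a_\varrho+o(1)$. Letting $\eta\downarrow0$ proves (a).

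**Step 4: Improvement under an exponential moment.** By (a), every subsequence has a further subsequence along which $T(\theta',v')\to(x',y')$ and the images of $\widetilde\Pi'$ converge vaguely to some $\nu'$. Both $\nu$ and $\nu'$ have mass at most one. They have atoms of mass at least $1-\varrho$ at $(0,0)$ and $(x',y')$, respectively.

Fix $x_0,y_0\in\mathbb R$. With $p=2^{-v}$ and $p_0=2^{-1-y_0/\ell}$, consider
$$G(\theta,v)=J\big(\tfrac12\sqrt k\,(\theta-x_0/\sqrt\ell)\big)\,\{4p(1-p)\}^k\,J_k(p-p_0).$$
The function $J$ is the characteristic function of a triangular density on $[-2,2]$. So (6) gives $\int G\,d\Delta\to0$.

In local coordinates, $G$ converges locally uniformly to
$$J(c_1(x-x_0))\,J(c_2(y-y_0)),\qquad c_1=\tfrac12\sqrt{c_0},\quad c_2=\tfrac12c_0\log2.$$
The decay of $J$ and $J_k$ makes $G$ uniformly small outside large boxes, so we can pass to the vague limits. Hence the convolution of $\nu-\nu'$ with $J(c_1x)J(c_2y)$ vanishes. The Fourier transforms of $\nu$ and $\nu'$ therefore agree near the origin.

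Apply Lemma A.4 to their images under each of the maps $(x,y)\mapsto\pm cx+c'y$. In both cases the images coincide. A measure of mass at most one has at most one atom of mass greater than $1/2$, so $\pm cx'+c'y'=0$ for both signs. Thus $x'=0$, proving (b). ∎

### C.2. Proof of Theorem 3.4

We give the argument for both $n_0=n$ and $n_0=n/2$. Define
$$\Pi_u=\frac1m\sum_{j=1}^m\delta_{(\sqrt{n_0}\,u^\top\mu_j,\ u^\top\Sigma_ju)}.$$
Intersections of two half-spaces in $\mathbb R^{2d}$ have VC dimension $O(d)$. The VC bound and Berry–Esseen, applied to the two independent blocks, show that
$$\mathcal E=\Big\{\sup_u\|\widehat F_u-F_{\Pi_u}\|_\infty\le\varepsilon\Big\}$$
has probability tending to one uniformly over $\mathcal P$.

On $\mathcal E$, the value $u^\top\mu^*$ is plausible for every $u$. Any measure witnessing another plausible value has distribution function within $2\varepsilon$ of $F_{\Pi_u}$. Translation and rescaling preserve this distance. Since Proposition C.1 holds for arbitrary sequences, it gives, uniformly over models, directions and plausible $t$,
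$$\frac{\sqrt{n_0}\,|t-u^\top\mu^*|}{(u^\top\Sigma u)^{1/2}}\le(1+o(1))\,a_\varrho\sqrt{\pi/\ell}.\tag{7}$$
We have $\ell\ge(\zeta/2-o(1))\log m$. Taking the supremum over $u$ proves the first assertion.

If $d=1$, all witnessing majority variances equal $(1+o(1))\Sigma$. Applying Proposition C.1(a) to any two witnesses shows that the right side of (7) also bounds the standardized *diameter* of the plausible set. This set contains $\mu^*$, so its midpoint has at most half that error. Here $\ell\sim\frac12\log m$, which proves the second assertion. ∎

## D. Proof of Theorem 3.5

### D.1. General scores

Suppose that, on $\mathcal E$, every $\xi$ in the range of $\Omega$ satisfies
$$\sqrt{n/2}\,|\xi^\top(\hat\mu-\mu^*)|\le\beta\,(\xi^\top\Sigma\xi)^{1/2},$$
where $\beta$ is deterministic and $\beta\sqrt{2\log m}\to B<\infty$. We claim that
$$\limsup\mathrm{FDR}\le\alpha e^{2B}.\tag{8}$$

Condition on $\mathcal D_1$, which determines $\mathcal E$. The scores are then independent. On $\mathcal E$, each normal score is either zero or a positive multiple of $Z_j+b_j$, where $Z_j$ is a standardized i.i.d. sum and $|b_j|\le\beta$.

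Put $z_m=\sqrt{2\log m}$. The Gaussian hazard rate is increasing and is at most $z+1$ at $z\ge0$. Therefore, for every $z\ge0$,
$$\bar\Phi(z-\beta)\le e^{2\beta(z_m+\beta+1)}\bar\Phi(z+\beta)+\bar\Phi(z_m-\beta).$$
The last term and the Berry–Esseen errors are $o(1/m)$. Lemma A.5 proves (8).

By (7), we may take $B=2a_\varrho\sqrt{\pi/\zeta}$. This proves (i).

### D.2. Rank-one scores

Take any sequence of models, and standardize so that $u^\top\mu^*=0$ and $u^\top\Sigma u=1$. It suffices to consider subsequences along which the images of $\Pi_u$ under $T$ converge vaguely to some $\nu$. Define
$$I(\vartheta)=\int\exp\big(\sqrt2\,\vartheta|x|+\vartheta^2y/2\big)\,\nu(dx,dy).$$

Suppose $I(\vartheta)<\infty$ for some $\vartheta>0$. Proposition C.1(b) then shows that, on $\mathcal E$, all values plausible for $u$ have standardized error bounded by a deterministic $o(\ell^{-1/2})$. Since $\ell\asymp\log m$, (8) applies with $B=0$.

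It remains to treat the case
$$I(\vartheta)=\infty\quad\text{for every }\vartheta>0.\tag{9}$$
Put
$$S_j=\tfrac12\sqrt n\,u^\top(\bar z_{1j}+\bar z_{2j}),\qquad D_j=\tfrac12\sqrt n\,u^\top(\bar z_{1j}-\bar z_{2j}),\qquad b=\sqrt n\,u^\top\hat\mu.$$
Multiplying all scores by $n$, we may write $W_j=(S_j-b)^2-D_j^2$. On $\mathcal E$, (7) gives $|b|\le\beta$ for a deterministic $\beta=O(\ell^{-1/2})$.

Every event used below has sections consisting of at most two intervals in each half-sample mean. Applying Berry–Esseen to one half at a time, we may replace its probability by its Gaussian counterpart with error $o(1/m)$.

Let $V_\pm(t)=\#\{j\in\mathcal G:\pm W_j>t\}$. Fix $\eta,\iota\in(0,1)$ and put $z_0=\eta\sqrt\ell$.

**Small thresholds.** Let $\mathbb P_b$ denote the law of $W=(S-b)^2-D^2$ for independent standard Gaussians $S,D$. Put $H(t)=\mathbb P_0(W>t)=\mathbb P_0(W<-t)$. A Gaussian change of measure gives
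$$\mathbb P_b(\pm W>t)=e^{-b^2/2}\,\mathbb E_0[\cosh(bS)\mathbf 1(\pm W>t)].\tag{10}$$
For $|b|\le\beta$, it follows that
$$\mathbb P_b(W<-t)\ge e^{-\beta^2/2}H(t),\qquad
\mathbb P_b(W>t)\le\cosh(2\beta z_0)H(t)+2\bar\Phi(2z_0-\beta).$$

For $t\le z_0^2$, we have $H(t)\ge\bar\Phi(\sqrt{z_0^2+1})$. This is of larger order than both $m^{-1/2}$ and $\bar\Phi(2z_0-\beta)$. The sets $\{\pm W>t\}$, indexed by $(b,t)$, form a VC class. The VC bound therefore gives
$$\sup_{t\le z_0^2}\frac{V_+(t)}{1+V_-(t)}\le\cosh(C\eta)+o_{\mathbb P}(1).$$
Consequently, $\mathrm{FDP}\le\alpha\cosh(C\eta)+o_{\mathbb P}(1)$ on $\{L\le z_0^2\}$.

**Large thresholds.** Define $s_0>s_1>\cdots$ by $m\bar\Phi(s_i)=\iota2^i$, stopping at the first value at most $z_0$. All these values have order $\sqrt\ell$. Let
$$U_i=\#\{j\in\mathcal G:|S_j|>s_i-\beta\},$$
$$R_i=\#\Big\{j\in[m]:|S_j|>\sqrt{s_i^2+1}+\beta,\ |D_j|\le1\Big\}.$$
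On $\mathcal E$, we have $V_+(t)\le U_{i+1}$ and $N_+(t)\ge R_i$ for $s_{i+1}^2\le t\le s_i^2$. We also have $V_+(t)\le U_0$ for $t\ge s_0^2$. Since $\beta s_i=O(1)$, we have $\mathbb EU_i\le C\iota2^i$ for large $m$, with $C$ independent of $\iota$.

We claim that
$$M:=\min_i\frac{\mathbb ER_i}{\iota2^i}\to\infty.\tag{11}$$
Choose any sequence of indices, and pass to a subsequence with $s_i/\sqrt\ell\to\vartheta>0$. For a machine with local coordinates $(x,y)$, the mean of $S_j$ is $\sqrt2\,x/\sqrt\ell$. Both $S_j$ and $D_j$ have variance $1+y/\ell$. Uniformly for $(x,y)$ in a compact set, the Gaussian probability that the machine is counted in $R_i$ is at least
$$\frac12\,\bar\Phi\bigg(\frac{s_i+C_\eta\ell^{-1/2}-\sqrt2\,|x|\ell^{-1/2}}{\sqrt{1+y/\ell}}\bigg)
\ge(c_\eta-o(1))\,\bar\Phi(s_i)\,e^{\sqrt2\vartheta|x|+\vartheta^2y/2}.$$
The inequality follows from Mills' ratio, and $c_\eta>0$ does not depend on the compact set. Sum over machines, use vague convergence, and let the compact set increase. Condition (9) gives (11).

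Both counts are sums of independent indicators. Chebyshev's inequality gives
$$\mathbb P(U_i>\sqrt M\,\iota2^i)+\mathbb P(R_i<M\iota2^{i-1})\le\frac{C}{M\iota2^i}.$$
These probabilities sum to $o(1)$, and $\mathbb P(U_0>0)\le C\iota$. Outside an event of probability $C\iota+o(1)$, we therefore have $\mathrm{FDP}\le4/\sqrt M$ whenever $L>z_0^2$.

Combining the two ranges gives
$$\limsup\mathrm{FDR}\le\alpha\cosh(C\eta)+C\iota.$$
Letting $\iota\downarrow0$ and then $\eta\downarrow0$ proves (ii). ∎

## E. Proof of Proposition 4.1

Take the normal variance to be one. Use the notation of Appendix D.2 after subtracting $\mu^*$, so that $b=\sqrt n(\hat\mu-\mu^*)$.

Fix $a>0$. The variable $(S-b)^2$ is stochastically increasing in $|b|$. Together with (10), this shows that, for all $|b|\ge a$,
$$\mathbb P_b(W>t)\ge e^{-a^2/2}\cosh(a\sqrt t)H(t),\qquad\mathbb P_b(W<-t)\le H(t).$$
Fix $t$ with $\alpha e^{-a^2/2}\cosh(a\sqrt t)>2$. By the VC bound, the following holds outside an event of probability $o(1)$: if $|b|\ge a$ and all Byzantine scores are zero, then the inequality in (1) holds at $t$. In that case ByMI rejects at least one machine and rejects only normal machines, so $\mathrm{FDP}=1$.

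**Part (i).** Take $\mu^*=0$, and choose $c>0$ with $(1-\varrho)\Phi(c)<1/2$. Let all samples on $\lfloor\varrho m\rfloor$ machines equal $c\sqrt{2/n}$. This model belongs to $\mathcal P$. Since $(1-\varrho)\Phi(c)+\varrho>1/2$, the median equals this constant with probability tending to one. All Byzantine scores are then zero and $b=\sqrt2\,c$.

**Part (ii).** Let $P_\pm$ be the laws of a first half under $\mu^*=\pm a/\sqrt n$. Their total variation distance is $\tau=O(a)$. Put $\varrho'=\tau/(1+\tau)$, which is less than $\varrho$ for small $a$, and let $H_\pm=(P_\mp-P_\pm)^+/\tau$. Then
$$(1-\varrho')P_++\varrho'H_+=(1-\varrho')P_-+\varrho'H_-.$$

Make each worker Byzantine independently with probability $\varrho'$. With probability tending to one, at most $\varrho m$ workers are Byzantine. Let them draw their reported first halves from $H_\pm$ and send $\hat\mu$ as their second mean. Their scores are zero.

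The reported first halves have identical laws in the two experiments, and the master's data differ by $O(a)$ in total variation. In one of the experiments, $|b|\ge a$ therefore holds with probability at least $1/2-O(a)$. The worst-case FDR is at least $1/2-O(a)-o(1)$. Letting $a\downarrow0$ completes the proof. ∎
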